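\documentclass[12pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}

\title{Treatment interruptions in an anti-tumor therapy model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The shape of optimal therapies is studied for the linear reaction-diffusion tumor model of Kovtanyuk, Kuttler, Koshel, and Chebotarev. The drug is eliminated at rate $M$, its supply has a quadratic cost, and its concentration is capped and must be at least $s_-$ after a deadline $t_0$. The dose-response function is only assumed to be locally Lipschitz and to pass from growth to decay at a single critical concentration $s_m$. It is proved that every optimal therapy has at most two courses above the level $s_m$. For $s_m<s_-$, a second course occurs for some response function and cost weight if and only if $s_-<s_m\cosh(Mt_0)$, whatever the domain, the diffusion coefficient, and the nonzero initial tumor. For strictly decreasing $C^1$ responses, the optimal supply is nonnegative and a course has at most two peaks. Without monotonicity, planar examples with arbitrarily many peaks in one course are constructed.
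\end{abstract}

\maketitle

\section{Introduction}

Whether a drug should be given in one course or in several is a basic question of therapy planning. For ODE models, the structure of optimal protocols is usually derived from the maximum principle for a particular dose-response law \cite{SL,LRLS}. Katriel \cite{Katriel} treats concave and sigmoidal laws and shows that, if the concentration can be prescribed freely, the least exposure needed for eradication is attained by one interval of constant concentration. With pharmacokinetics included, he optimizes within a two-parameter family of schedules and asks whether intermittent dosing could be optimal in some circumstances. For a drug with linear effect and a dose budget, early administration is best \cite[Prop.~11.2]{CP}. Intermittent therapy can become optimal when the model contains drug-tolerant cells \cite{GMF,G}.

For diffusion models, the emphasis has been on solvability, optimality conditions, and computation (see, e.g., \cite{Colli,LBH}). Kovtanyuk, Kuttler, Koshel, and Chebotarev \cite{KKKC} obtain such results for a problem with two unusual features. The lower bound $s_-$ on the concentration comes into force only at a time $t_0>0$. Also, the response function is required neither to be convex nor to be monotone, but only to change sign at one critical level $s_m$. The form of the optimal therapy is illustrated in \cite{KKKC} by a computation.

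Here we ask how many times an optimal therapy in this problem can be interrupted, that is, can let the concentration fall below $s_m$ and then raise it above $s_m$ again. The answer is at most once (Theorem~1). Without the lower bound there is no interruption at all, so it is caused by the very constraint that is meant to keep the treatment going. For $s_m<s_-$, an interruption is possible exactly when $s_-<s_m\cosh(Mt_0)$, where $M$ is the elimination rate (Theorems~2 and~3). For strictly decreasing $C^1$ responses, we also restrict the shape of all stationary points and show that an optimal course has at most two peaks (Theorems~4 and~5). For general responses, no bound on the number of peaks exists (Theorem~6). We know of no earlier result of this kind for the problem of \cite{KKKC}, and the results listed above do not cover it even in the absence of diffusion.

Several of our tools have classical sources. Cutting and pasting of scalar trajectories is used in \cite{Hartl}, and the separation of positive and negative excursions is familiar in probability \cite{Bertoin}. The energy in Section~5 is of Sonin type \cite[\S7.31]{Szego}, and Section~6 uses the Modica--Mortola approximation \cite{Modica}. The sharp constant comes from a time-stretching inequality (Lemma~2).

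\section{Formalization of the problem}

Let $\Omega$ be a bounded Lipschitz domain, $\|\cdot\|$ the norm of $L^2(\Omega)$, and $A=-\nabla\cdot(k\nabla)$ the diffusion operator with zero Dirichlet condition. The tumor cell density $y$, the drug concentration $s$, and the drug supply $u\in L^2(0,T)$ are related by
\[
y'+Ay=d(s)y,\quad y(0)=y_0;\qquad s'+Ms=u,\quad s(0)=0 .
\]
Throughout, $M,\lambda,s_m>0$, $0<t_0<T$, and $0<s_-<s_+$. We use the conditions of \cite{KKKC}, leaving out the case of no tumor:
\vskip 0.2cm
\noindent $(i)$\quad $0<k_0\le k(x)\le k_1$,\; $y_0\in L^2(\Omega)$,\; $y_0\ne0$;
\vskip 0.2cm
\noindent $(ii)$\; $d\colon\mathbb R\to\mathbb R$ is locally Lipschitz,\; $d(s)(s-s_m)<0$ for $s\ne s_m$.
\vskip 0.2cm

{\bf Problem ($P$)} Minimize
\[
\frac12\int_0^T\|y\|^2dt+\frac\lambda2\int_0^Tu^2dt
\]
subject to $s\le s_+$ on $[0,T]$ and $s\ge s_-$ on $[t_0,T]$.
\vskip 0.2cm

No sign condition is imposed on $u$. Put
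\[
D_s(t)=\int_0^td(s(\tau))\,d\tau,\qquad w(t)=\|e^{-tA}y_0\|^2 .
\]
By the spectral theorem, $w$ is positive, continuous, nonincreasing, and smooth for $t>0$. Since $y(t)=e^{D_s(t)}e^{-tA}y_0$, problem ($P$) amounts to minimizing
\begin{equation}\label{I}
I(s)=\frac12\int_0^Twe^{2D_s}dt+\frac\lambda2\int_0^T(s'+Ms)^2dt
\end{equation}
over the set $S$ of functions $s\in H^1(0,T)$ that satisfy $s(0)=0$ and both constraints. This set contains $s_-\min\{t/t_0,1\}$, so a minimizer exists by the direct method, as in \cite[Theorem~1]{KKKC}. Global minimizers of \eqref{I} are called \emph{optimal}. We write
\[
E(s;\alpha,\beta)=\int_\alpha^\beta(s'^2+M^2s^2)\,dt .
\]
This differs from $\int_\alpha^\beta u^2dt$ by $M(s(\beta)^2-s(\alpha)^2)$, so $E$ can be used to compare the drug costs of arcs with common end points.

For $c>0$, let $N_c(s)$ be the supremum of the numbers $n$ for which there are times
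\[
0<\xi_1<r_1<\xi_2<\dots<r_{n-1}<\xi_n\le T,\qquad s(\xi_i)>c,\quad s(r_i)<c,
\]
with $N_c(s)=0$ if $s\le c$. The \emph{number of courses} of the therapy is $N_{s_m}(s)$. Thus two courses are separated by a period in which the reaction term makes the tumor grow.

\section{Number of treatment courses}

A level $c>0$ is called \emph{separating} if $(d(x)-d(c))(x-c)<0$ for all $x\ne c$. By (ii), the level $s_m$ is separating. In this section $s$ is continued beyond $T$ with zero supply: $s(t)=s(T)e^{-M(t-T)}$.

\begin{lemma}
Let conditions (i),\,(ii) hold, let $s$ be optimal, and let $c$ be separating. Suppose that $0<\alpha<r<\xi\le T$, $s(\alpha)=c$, and $s(r)<c<s(\xi)$. If $\beta$ is the first time after $\xi$ at which $s=c$, then $\alpha<t_0<\beta$.
\end{lemma}

\begin{proof}
Let $U_\pm=\{t\in(\alpha,\beta):\pm(s(t)-c)>0\}$. Translate each component $J$ of $U_+$ to the left by the measure of $(\alpha,\inf J)\setminus U_+$. Translate each component $J$ of $U_-$ to the right by the measure of $(\sup J,\beta)\setminus U_-$. The new intervals are pairwise disjoint and lie in $(\alpha,\alpha+|U_+|)$ and $(\beta-|U_-|,\beta)$, respectively.

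Define $\tilde s-c$ on $(\alpha,\beta)$ as the sum of the corresponding translates of the functions $(s-c)\mathbf 1_J$, and put $\tilde s=s$ elsewhere. The summands are orthogonal in $H^1_0(\alpha,\beta)$ and keep their norms. Hence the series converges and $E(\tilde s;\alpha,\beta)=E(s;\alpha,\beta)$. For $\tilde u=\tilde s'+M\tilde s$ we get
\[
\int_0^T\tilde u^2dt\le\int_0^\infty\tilde u^2dt=\int_0^\infty u^2dt=\int_0^Tu^2dt .
\]

The functions $(d(s)-d(c))\mathbf 1_J$ that are moved to the left are nonpositive, and those moved to the right are nonnegative. Therefore $D_{\tilde s}\le D_s$ everywhere. The inequality is strict at $t=r$, because the component containing $r$ is moved by a positive distance. Thus $I(\tilde s)<I(s)$, and $\tilde s\notin S$.

Clearly $\tilde s\le s_+$. If $\beta\le t_0$, the lower constraint is not affected. If $\alpha\ge t_0$, then $s\ge s_-$ on $[\alpha,\xi]$ and $s\ge c\ge s_-$ on $[\xi,\beta]$, so $\tilde s\ge s_-$ on $[\alpha,\beta]$. In both cases $\tilde s\in S$, which is impossible.
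\end{proof}

\begin{theorem}
Let conditions (i),\,(ii) hold and let $s$ be optimal. Then $N_c(s)\le2$ for every separating level $c$. In particular, the therapy has at most two courses.
\end{theorem}

\begin{proof}
Suppose that there are times $\xi_1<r_1<\xi_2<r_2<\xi_3$ as in the definition of $N_c$. Take $\alpha\in(\xi_1,r_1)$ with $s(\alpha)=c$, and let $\beta\in(\xi_2,r_2)$ be the first time after $\xi_2$ at which $s=c$. Lemma~1 for the triple $\alpha,r_1,\xi_2$ gives $\beta>t_0$. For the triple $\beta,r_2,\xi_3$ it gives $\beta<t_0$.
\end{proof}

If the lower constraint is removed from problem ($P$), the function $\tilde s$ in the proof of Lemma~1 is always admissible. An optimal therapy then has at most one course.

\section{Criterion for an interruption}

We shall delete an interruption and spend the time gained on slowing down the subsequent ascent to $s_-$. The next lemma bounds the price of this operation. The ascent need not be monotone.

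\begin{lemma}
Let $c>0$, $\alpha<\beta<\gamma$, $\delta=\beta-\alpha$, and $c\cosh(M(\gamma-\alpha))<s_-$. Let $s\in H^1(\beta,\gamma)$, $s\ge c$, $s(\beta)=c$, and $s(\gamma)=s_-$. Then there is an integrable function $\rho\ge1$ such that $\theta(t)=\gamma-\int_t^\gamma\rho\,d\tau$ maps $[\beta,\gamma]$ onto $[\alpha,\gamma]$, and $\tilde s=s\circ\theta^{-1}\in H^1(\alpha,\gamma)$ satisfies
\[
E(\tilde s;\alpha,\gamma)\le E(s;\beta,\gamma)+Mc^2\tanh(M\delta).
\]
\end{lemma}

\begin{proof}
For $\eta\in(-\infty,c^2)$ put
\[
v_\eta=M\sqrt{s^2-\eta},\qquad \rho_\eta=\max\{1,|s'|/v_\eta\},\qquad R(\eta)=\int_\beta^\gamma(\rho_\eta-1)\,dt .
\]
The function $R$ is continuous and nondecreasing, and $R(-\infty)=0$. Let $\ell=M^{-1}\arcosh(s_-/c)$, so that $\ell>\gamma-\alpha$. For $x>0$ and $\eta=\eta(x)=c^2/\cosh^2(Mx)$ we have
\[
\int_\beta^\gamma\rho_\eta\,dt\ge\int_\beta^\gamma\frac{s'}{v_\eta}\,dt
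=\frac1M\arcosh\frac{s_-\cosh(Mx)}{c}-x\ge\ell-x .
\]
Consequently,
\begin{equation}\label{R}
R(\eta(x))\ge\ell-(\gamma-\beta)-x>\delta-x .
\end{equation}
The middle expression exceeds $\delta$ for small $x$. Hence $R(\kappa)=\delta$ for some $\kappa<c^2$. Take $\rho=\rho_\kappa$; then $\theta(\beta)=\alpha$.

The map $\theta^{-1}$ is increasing and Lipschitz. Therefore $\tilde s$ is absolutely continuous, $\tilde s'\circ\theta=s'/\rho$, and
\[
E(\tilde s;\alpha,\gamma)=\int_\beta^\gamma\Bigl(\frac{s'^2}{\rho}+M^2s^2\rho\Bigr)dt .
\]
Considering the cases $|s'|\le v_\kappa$ and $|s'|>v_\kappa$ separately, one checks that
\begin{gather*}
\frac{s'^2}{\rho}+M^2s^2\rho-s'^2-M^2s^2=M^2\kappa(\rho-1)-(|s'|-v_\kappa)_+^2,\\
(|s'|-v_\kappa)_+^2=M^2\int_{-\infty}^\kappa(\rho_\eta-1)\,d\eta .
\end{gather*}
Integration in $t$ and \eqref{R} now give
\begin{align*}
\frac{E(\tilde s;\alpha,\gamma)-E(s;\beta,\gamma)}{M^2}
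&=\kappa\delta-\int_{-\infty}^\kappa R\,d\eta
=c^2\delta-\int_{-\infty}^{c^2}\min\{R,\delta\}\,d\eta\\
&\le c^2\delta-\int_0^\delta(\delta-x)|\eta'(x)|\,dx=\int_0^\delta\eta(x)\,dx .
\end{align*}
The last integral equals $M^{-1}c^2\tanh(M\delta)$.
\end{proof}

\begin{theorem}
Let conditions (i),\,(ii) hold and
\begin{equation}\label{C}
s_m\cosh(Mt_0)\le s_- .
\end{equation}
Then every optimal therapy has exactly one course.
\end{theorem}

\begin{proof}
Put $c=s_m$. Since $s(T)\ge s_->c$, there is at least one course. Suppose that $s(\xi)>c>s(r)$ for some $\xi<r$. Then $r<t_0$. Let $\alpha>0$ be the last time before $r$ at which $s=c$. Let $\gamma\le t_0$ be the first time after $r$ at which $s=s_-$, and let $\beta\in(r,\gamma)$ be the last time before $\gamma$ at which $s=c$.

We have $s\ge c$ on $[\beta,\gamma]$. Also $s\le c$ on $[\alpha,\beta]$, since a point of $(r,\beta)$ with $s>c$ would contradict Lemma~1. As $\gamma-\alpha<t_0$, Lemma~2 applies. Extend the resulting $\tilde s$ by $s$ outside $[\alpha,\gamma]$; then $\tilde s\in S$.

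Among the functions equal to $c$ at $\alpha$ and $\beta$, the energy $E$ is least for the solution of $\phi''=M^2\phi$. Hence
\[
E(s;\alpha,\beta)\ge2Mc^2\tanh(M\delta/2)>Mc^2\tanh(M\delta),
\]
and so $E(\tilde s;\alpha,\gamma)<E(s;\alpha,\gamma)$.

The function $D_{\tilde s}$ is nonincreasing on $[\alpha,\gamma]$, while $D_s$ is nondecreasing on $[\alpha,\beta]$. Thus $D_{\tilde s}\le D_s$ on $[0,\beta]$. For $t\in[\beta,\gamma]$ we have $\theta(t)\le t$ and
\[
D_{\tilde s}(t)\le D_{\tilde s}(\theta(t))=D_s(\alpha)+\int_\beta^t\rho\,d(s)\,d\tau\le D_s(\beta)+\int_\beta^td(s)\,d\tau=D_s(t).
\]
After $\gamma$, the difference $D_{\tilde s}-D_s$ is constant. Therefore $I(\tilde s)<I(s)$, a contradiction.
\end{proof}

For $s_m<s_-$, condition \eqref{C} cannot be weakened for any tumor.

\begin{theorem}
Let condition (i) hold, let $s_m<s_-<s_m\cosh(Mt_0)$, and let $d(s)=1-e^{K(s-s_m)}$. There is $\lambda_0>0$ such that, for each $\lambda\in(0,\lambda_0)$ and all sufficiently large $K$, every optimal therapy has exactly two courses.
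\end{theorem}

\begin{proof}
Fix $\alpha_0\in(0,t_0)$ with $s_-<s_m\cosh(M(t_0-\alpha_0))$. For an optimal $s$ put $\alpha=\inf\{t:s(t)>s_m\}$. Then $I(s)\ge\frac12\int_0^\alpha w\,dt$. Choose $\alpha_1\in(0,t_0)$ with $\int_0^{\alpha_1}we^{2t}dt<\int_0^{\alpha_0}w\,dt$, and let $\bar s=s_-\min\{t/\alpha_1,1\}$. We have $D_{\bar s}(t)\le t$, and $D_{\bar s}(t)\to-\infty$ as $K\to\infty$ for $t>\alpha_1$. Hence, for $\lambda$ below some $\lambda_0$ and large $K$, we get $I(\bar s)<\frac12\int_0^{\alpha_0}w\,dt$. This implies $\alpha<\alpha_0$.

Suppose that $s$ has only one course. Since $s(T)>s_m$, this means that $s\ge s_m$ on $[\alpha,T]$. Define
\[
\phi(t)=\frac{s_m\sinh(M(t_0-t))+s_-\sinh(M(t-\alpha))}{\sinh(M(t_0-\alpha))},\qquad\alpha\le t\le t_0,
\]
and $\phi=s_-$ on $[t_0,T]$. By convexity on $[\alpha,t_0]$, we have $\phi\le s_-$ and $\phi'(t_0-)>0$. The choice of $\alpha_0$ gives $\phi'(\alpha)<0$ for every $\alpha\in[0,\alpha_0]$. By compactness, $\min\phi\le s_m-\kappa$ and $|\phi'|\le B$, with $\kappa,B>0$ independent of $\alpha$.

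The function $h=s-\phi$ vanishes at $\alpha$ and is nonnegative on $[t_0,T]$. Integration by parts gives
\begin{multline*}
\int_\alpha^T(\phi'+M\phi)(h'+Mh)\,dt\\
=\phi'(t_0-)h(t_0)+M^2s_-\int_{t_0}^Th\,dt+Ms_-h(T)\ge0 .
\end{multline*}
By variation of constants, $\kappa^2\le\max h^2\le T\int_\alpha^T(h'+Mh)^2dt$. Therefore
\[
\int_\alpha^Tu^2dt\ge\int_\alpha^T(\phi'+M\phi)^2dt+\frac{\kappa^2}{T}.
\]

Let $\tilde s=s$ on $[0,\alpha]$ and $\tilde s=\phi+(B+1)(\eta-|t-\alpha-\eta|)_+$ on $[\alpha,T]$. For small $\eta>0$ this function is admissible, and $\tilde s(t)\ge s_m+t-\alpha$ on $[\alpha,\alpha+\eta]$. Thus $D_{\tilde s}\le T$ everywhere, and $D_{\tilde s}\le T-(e^{K\eta}-1)/K$ after $\alpha+\eta$. It follows that
\[
I(\tilde s)-I(s)\le-\frac{\lambda\kappa^2}{2T}+C\eta+C\exp\Bigl(-2\,\frac{e^{K\eta}-1}{K}\Bigr),
\]
where $C$ does not depend on $s$, $\eta$, or $K$. Choosing first $\eta$ small and then $K$ large, we get a contradiction. By Theorem~1, there are exactly two courses.
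\end{proof}

\section{Problem with a decreasing response}

In this section we add the condition
\vskip 0.2cm
\noindent $(iii)$\; $d\in C^1(\mathbb R)$ is strictly decreasing.
\vskip 0.2cm
\noindent No convexity is required, so sigmoidal laws are included. Put
\[
z=we^{2D_s}=\|y\|^2,\qquad p(t)=\int_t^Tz\,d\tau .
\]
Then
\[
I'(s)h=\lambda\int_0^Tu(h'+Mh)\,dt+\int_0^Tp\,d'(s)h\,dt .
\]
A function $s\in S$ is \emph{stationary} if $I'(s)(\sigma-s)\ge0$ for all $\sigma\in S$. Every local minimizer is stationary.

A time $r$ is a \emph{trough} if it is the last minimum point of $s$ on some interval $[r',r'']\subset[0,T]$ and $s(r)<\min\{s(r'),s(r'')\}$. On an interval with no trough in its interior, $s$ is \emph{unimodal}: it is first nondecreasing and then nonincreasing, where either part may be absent.

\begin{lemma}
Let conditions (i)--(iii) hold and let $s$ be stationary. Then $s'$ is continuous on $(0,T)$, except for a possible jump with $s'(t_0-)>s'(t_0+)\ge0$. In the sense of distributions, $s''\le M^2s$ on the set $\{s<s_+\}$, and for every $a\in\mathbb R$ the function
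\[
F_a=\frac\lambda2\bigl(s'^2-M^2s^2+M^2a^2\bigr)-p\,\bigl(d(s)-d(a)\bigr)
\]
satisfies $F_a'\le z\,(d(s)-d(a))$ on $(0,T)$.
\end{lemma}

\begin{proof}
Let $f=M^2s+\lambda^{-1}p\,d'(s)\le M^2s$ and $\mu=f-s''$. Then $I'(s)h=\lambda\langle\mu,h\rangle$ for $h\in C_0^\infty(0,T)$. The sets $Z_+=\{s=s_+\}$ and $Z_-=\{t\ge t_0:s(t)=s_-\}$ are closed and disjoint. By stationarity, $\mu\ge0$ outside $Z_+$ and $\mu\le0$ outside $Z_-$. Thus $\mu$ is a locally finite measure supported in $Z_+\cup Z_-$, and $s'$ has locally bounded variation.

At a point of $Z_+\cap(0,T)$, the function $s$ has a maximum, while $s'$ can only jump upwards. Hence both one-sided derivatives vanish there. The same holds, with signs reversed, on $Z_-\cap(t_0,T)$. If $t_0\in Z_-$, then $s'(t_0+)\ge0$, and $s'$ can only jump downwards at $t_0$.

Away from $t_0$ we therefore have $s'\mu=0$ and $(s'^2)'=2s'f$. This gives $F_a'=z(d(s)-d(a))$. The jump of $F_a$ at $t_0$ is nonpositive.
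\end{proof}

\begin{theorem}
Let conditions (i)--(iii) hold and let $s$ be stationary. Then $u\ge0$ almost everywhere. If $r$ is a trough, then
\[
r<t_0,\qquad\frac{s_-}{\cosh(Mt_0)}<s(r)<s_-=s(T),\qquad s>s(r)\ \text{ on }(r,T].
\]
In particular, $s$ is unimodal on $[t_0,T]$, and it is unimodal on $[0,T]$ if $s(T)>s_-$.
\end{theorem}

\begin{proof}
For $h_\eta=(1-(T-t)/\eta)_+$ we have
\begin{equation}\label{end}
I'(s)h_\eta=\frac\lambda\eta\int_{T-\eta}^Tu\,dt+o(1),\qquad\eta\to+0 .
\end{equation}
On a component $(\alpha,\beta)$ of $\{t\in(0,T):s(t)<s_+\}$, the function $e^{-Mt}u$ is nonincreasing, since $u'-Mu=s''-M^2s\le0$. The averages of $u$ over $(\beta-\eta,\beta)$ have a nonnegative lower limit. This is clear if $s(\beta)=s_+$. Otherwise $\beta=T$ and $I'(s)h_\eta\ge0$ for small $\eta$, so \eqref{end} applies. Hence $u\ge0$ on $(\alpha,\beta)$. On $Z_+$ we have $u=Ms_+$ almost everywhere.

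Let $r$ be a trough and $a=s(r)$. By Lemma~3, $s'$ is continuous at $r$ and $s'(r)=0$, so $F_a(r)=0$. Let $(r,\beta)$ be the largest interval in $(r,T)$ starting at $r$ on which $s>a$. There $F_a$ is strictly decreasing, and thus $F_a(\beta-)<0$. If $s(\beta)=a$, the definition of $F_a$ gives $F_a(\beta-)\ge0$. Consequently $\beta=T$ and $s(T)>a$.

If $s(T)>s_-$, then $I'(s)h_\eta\le0$ for small $\eta$. By \eqref{end} and $u\ge0$, we have $u\to0$ along a sequence of times tending to $T$. Along this sequence $F_a\to\lambda M^2a^2/2\ge0$, which is again impossible. So $a<s(T)=s_-$, and therefore $r<t_0$.

Finally, let $\gamma\le t_0$ be the first time after $r$ at which $s=s_-$. On $(r,\gamma)$ we have $s''\le M^2s$, whence $s_-\le a\cosh(M(\gamma-r))$. It follows that $a>0$ and $s_-<a\cosh(Mt_0)$.
\end{proof}

Theorem~3, with $s_m$ slightly larger than $s_-/\cosh(Mt_0)$, shows that the lower bound for $s(r)$ is sharp.

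\begin{theorem}
Let conditions (i)--(iii) hold and let $s$ be optimal. Then there is at most one trough $r$ with $s(r)\ge s_m$. Thus, on any interval where $s\ge s_m$, the concentration consists of at most two unimodal pieces. Under condition \eqref{C}, the same is true on the whole of $[0,T]$.
\end{theorem}

\begin{proof}
Suppose that $r_1<r_2$ are two such troughs. Put $a_i=s(r_i)$, $g=d(s)$, and $g_i=d(a_i)$. By Theorem~4, $r_2<t_0$, $g<g_i$ on $(r_i,T]$, and $g_2<g_1\le0$. Moreover, $g\in C^1(0,t_0)$. No constraint is active near $r_i$, so $s$ is of class $C^2$ there, and $s'(r_i)=0$.

For small $\varepsilon$ of either sign, let $s_\varepsilon(t)=s(t+\varepsilon)$ on $[r_1+|\varepsilon|,r_2-|\varepsilon|]$ and $s_\varepsilon=s$ outside $(r_1,r_2)$. Interpolate linearly on the two remaining intervals. There $s_\varepsilon=a_i+O(\varepsilon^2)$ and $s_\varepsilon'=O(\varepsilon)$. We have $s_\varepsilon\in S$ and
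\begin{gather*}
E(s_\varepsilon;r_1,r_2)=E(s;r_1,r_2)+\varepsilon M^2(a_2^2-a_1^2)+O(|\varepsilon|^3),\\
D_{s_\varepsilon}=D_s+\varepsilon(g-g_1)+\tfrac12\varepsilon^2g'+o(\varepsilon^2)\quad\text{uniformly on }[r_1,r_2].
\end{gather*}
After $r_2$, the difference $D_{s_\varepsilon}-D_s$ equals $\varepsilon(g_2-g_1)+o(\varepsilon^2)$. Hence $I(s_\varepsilon)=I(s)+c_1\varepsilon+c_2\varepsilon^2+o(\varepsilon^2)$, where
\[
2c_2=\int_{r_1}^{r_2}z\bigl(g'+2(g-g_1)^2\bigr)dt+2(g_2-g_1)^2p(r_2).
\]

Since $w$ is nonincreasing, $z'\le2gz$. Integrating $z(g-g_1)'$ by parts, we see that the integral above is at most
\[
z(r_2)(g_2-g_1)-2g_1\int_{r_1}^{r_2}z(g-g_1)\,dt\le-z(r_2)|g_2-g_1| .
\]
After $r_2$ we have $z'\le2g_2z$, so $2p(r_2)<z(r_2)/|g_2|$. As $|g_2-g_1|\le|g_2|$, we obtain $c_2<0$. This contradicts optimality. Under \eqref{C}, every trough lies above $s_m$ by Theorem~4, which proves the last assertion.
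\end{proof}

\section{Examples}

The computation in \cite{KKKC} uses the critical concentration $0.2$ and the bounds $s_-=0.4$, $s_+=0.8$. With $s_m=0.2$, condition \eqref{C} reads
\[
Mt_0\le\ln(2+\sqrt3)\approx1.317 .
\]
The threshold is thus a deadline of about $1.9$ half-lives of the drug. Up to it, no data satisfying (i),\,(ii) can make an interruption optimal. Beyond it, an interruption is optimal for any given tumor and the response of Theorem~3, if $\lambda$ is small and $K$ is then taken large.

The second example shows that monotonicity cannot be omitted in Theorems~4 and~5. As in \cite{KKKC}, the tumor is a disc in a planar domain.

\begin{theorem}
Let $\Omega\subset\mathbb R^2$, a constant $k>0$, $T>0$, levels $0<s_m<s_-<a<b<s_+$, and an integer $N\ge1$ be given. There are $M$, $\lambda$, $t_0$, a function $d$ satisfying (ii), and a disc $B\subset\Omega$ with the following property. For $y_0=\mathbf 1_B$, every optimal $s$ admits times
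\[
t_0<\xi_1<r_1<\dots<\xi_N<r_N<T,\qquad s(\xi_i)>b,\quad s(r_i)<a .
\]
\end{theorem}

\begin{proof}
We build $N$ increasingly effective concentrations, separated by ranges of poor effect. Crossing each range becomes worthwhile only after diffusion has sufficiently reduced the weight $W(t)=\int_t^Tw\,d\tau$.

\emph{1. Choice of the tumor.} Multiplying $y_0$ by a constant is equivalent to changing $\lambda$. We may therefore take $y_0=|B|^{-1}\mathbf 1_B$, with $B$ centered at a fixed $x_*\in\Omega$. The Dirichlet heat kernel $G$ is continuous in the interior and satisfies $0\le G(t,x,x')\le(4\pi kt)^{-1}$. Also $4\pi kt\,G(t,x_*,x_*)\to1$ as $t\to0$ \cite{Kac}. Now $w(t)$ is the average of $G(2t,\cdot,\cdot)$ over $B\times B$. Hence, as $B$ shrinks, $W$ converges pointwise on $(0,T]$ and in $L^1(0,T)$ to a function $W_0$ with $W_0(t)\sim(8\pi k)^{-1}\ln(1/t)$ as $t\to0$.

Put $b_0=s_-$ and fix $b<b_1<\dots<b_N=s_+$. For a large number $R$, let $\tau_j=\exp(-R^{3N+1-j})$, $1\le j\le3N$. For $1\le i\le N$ put
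\[
\alpha_i=\tau_{3i-2},\quad\beta_i=\tau_{3i-1},\quad\gamma_i=\tau_{3i},\quad
q_i=\frac{\sqrt R}{W_0(\beta_i)},\quad C_i=\sqrt{\alpha_i\beta_i}.
\]
As $R\to\infty$, the quantities $W_0(\tau_j)$, $W_0(2\tau_j)$, and $\tau_j^{-1}\int_0^{\tau_j}W_0\,dt$ are all equivalent to $R^{3N+1-j}/(8\pi k)$. The ratios $\tau_j/\tau_{j+1}$ decay faster than any power of $R$. So, for large $R$, we have $2\tau_j<\tau_{j+1}$ and $2\gamma_N<T$, the sequences $q_i$ and $C_i$ are increasing, and the following inequalities hold with $W_0$ in place of $W$:
\begin{align}
q_i\int_0^{\alpha_i}W\,dt&<C_i\bigl(\sqrt{W(2\gamma_{i-1})}-\sqrt{W(\alpha_i)}\bigr)\quad(i\ge2),\label{A1}\\
2C_i\sqrt{W(\beta_i)}&<\beta_i\bigl(q_iW(2\beta_i)-s_+^2\bigr),\label{A2}\\
2C_i\sqrt{W(\gamma_i)}&<\gamma_i\bigl(b_1^2-b_0^2-q_iW(\gamma_i)\bigr).\label{A3}
\end{align}
Fix such an $R$, and then a disc so small that they hold for $W$ itself. Put $t_0=\alpha_1$.

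\emph{2. An auxiliary problem.} Choose a Lipschitz function $\psi\ge0$ on $\mathbb R$ that vanishes exactly at $b_0,\dots,b_N$, is affine on $(-\infty,b_0]$, and satisfies
\[
\psi(s_m)>\sup_{x\ge b_0}\psi(x),\qquad\Psi(b_i)=C_i,\quad\text{where }\Psi(x)=2\int_{b_0}^x\psi .
\]
Let $q\ge0$ be bounded and Lipschitz, with $q=0$ on $(-\infty,b_0]$ and $q(b_i)=q_i$. On $S$ consider
\[
L_M(s)=\int_0^T\Bigl(\frac{s'^2}{M^2}+M^2W\psi(s)^2+s^2-Wq(s)\Bigr)dt+\frac{s(T)^2}{M}.
\]
The sum of the first two terms of the integrand is at least $\sqrt W\,|\Psi(s)'|$. Conversely, two levels $x,x'\in[0,s_+]$ can be joined by a monotone solution of
\begin{equation}\label{tr}
|s'|=M^2\sqrt\omega\,\psi(s)+M
\end{equation}
in time at most $s_+/M$. If $W\le\omega$ during this transition, those two terms contribute at most
\[
2M^{-2}\int s'^2dt\le\sqrt\omega\,|\Psi(x)-\Psi(x')|+2s_+/M .
\]

Let $s_M$ minimize $L_M$, with $M\to\infty$ along any sequence. An immediate transition from $0$ to $b_0$ shows that $L_M(s_M)$ is bounded above. Fix $T''\in(2\gamma_N,T)$. On $[0,T'']$, the functions $\Psi(s_M)$ have uniformly bounded variation and $\psi(s_M)\to0$ in $L^2$. By Helly's theorem, a subsequence of $s_M$ converges there, boundedly and almost everywhere, to a step function $\sigma$ with finitely many jumps and values in $\{b_0,\dots,b_N\}$.

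Take a continuity point $T'\in(2\gamma_N,T'')$ of $\sigma$ with $s_M(T')\to\sigma(T')$. By the lower bound above, the part of $L_M(s_M)$ over $[0,T']$ has lower limit at least
\[
L(\sigma)=\int_0^{T'}\bigl(\sigma^2-Wq(\sigma)\bigr)dt+\sum_{0\le t<T'}\sqrt{W(t)}\,\bigl|\Psi(\sigma(t+))-\Psi(\sigma(t-))\bigr|,
\]
where $\sigma(0-)=0$. Let $\tilde\sigma$ be another such step function, equal to $\sigma$ near $T'$. Replace its jump at each time $t$ by a transition \eqref{tr} that starts at $t$, with $\omega=W(t)$. Join the result to $s_M$ by a transition that ends at $T'$, with $\omega=W(0)$, and follow $s_M$ afterwards. For large $M$ this competitor lies in $S$, and its cost on $[0,T']$ is at most $L(\tilde\sigma)+o(1)$. Hence $L(\sigma)\le L(\tilde\sigma)$. The convention $\sigma(0-)=b_0$ changes $L$ only by a constant, and we adopt it.

\emph{3. Oscillation of the limit.} We claim that $\sigma\le b_i$ on $(0,2\gamma_i)$ for each $i\ge1$. This is true for $i=N$. Suppose that it holds for some $i\ge2$ and fails for $i-1$. Then the jumps before $2\gamma_{i-1}$ cost at least $C_i\sqrt{W(2\gamma_{i-1})}$. Replace $\sigma$ by $b_0$ on $(0,\alpha_i)$. These jumps disappear, the jump at $\alpha_i$ costs at most $C_i\sqrt{W(\alpha_i)}$, and the integral grows by at most $q_i\int_0^{\alpha_i}W\,dt$. By \eqref{A1}, $L$ decreases. This contradiction proves the claim.

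If $\sigma=b_0$ throughout $(\beta_i,2\beta_i)$, then replacing it there by $b_i$ decreases $L$, by \eqref{A2}. If $\sigma\ge b_1$ throughout $(\gamma_i,2\gamma_i)$, then replacing it there by $b_0$ decreases $L$, by the claim and \eqref{A3}. Both cases are therefore excluded. The sequence of minimizers was arbitrary, so we can fix $M$ such that every minimizer of $L_M$ satisfies
\begin{equation}\label{osc}
\max_{[\beta_i,2\beta_i]}s>b,\qquad\min_{[\gamma_i,2\gamma_i]}s<a,\qquad i=1,\dots,N .
\end{equation}

\emph{4. Return to problem ($P$).} Put $h=M^2\psi^2-q$, $d=\varepsilon(h-h(s_m))$, and $\lambda=2\varepsilon/M^2$, where $\varepsilon>0$. Condition (ii) holds by the choice of $\psi$ and $q$. From $e^x\ge1+x$ and Fubini's theorem,
\[
\frac1\varepsilon\Bigl(I(s)-\frac12\int_0^Tw\,dt\Bigr)+h(s_m)\int_0^TW\,dt\ge L_M(s).
\]
For each fixed $s\in S$, the left side tends to the right side as $\varepsilon\to0$. Hence any optimal concentrations $s_\varepsilon$ satisfy $L_M(s_\varepsilon)\to\min_SL_M$. They are bounded in $H^1(0,T)$, and their uniform limit points minimize $L_M$. The inequalities \eqref{osc} are strict, so they hold for every optimal concentration when $\varepsilon$ is small.
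\end{proof}

\section{Conclusion}

Under conditions (i),\,(ii), an optimal therapy is interrupted at most once. For $s_m<s_-$, condition \eqref{C} is necessary and sufficient for excluding an interruption for all response functions and cost weights. Under (iii), the supply is automatically nonnegative and a course has at most two peaks, whereas (ii) alone allows any number of peaks.

The proofs of Theorems~1--3 use only the representation \eqref{I} with a continuous weight $w>0$. They therefore also cover observation on a subdomain, and linear models with several cell species and a common drug term, whenever the corresponding weight is continuous and positive. For $s_-\le s_m$, the bound of two courses remains valid, but we have not determined for which deadlines it is attained.

\begin{thebibliography}{99}

\bibitem{SL} Sch\"attler, H., Ledzewicz, U., 2015, \emph{Optimal Control for Mathematical Models of Cancer Therapies}, Springer.

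\bibitem{LRLS} Leszczy\'nski, M., Ratajczyk, E., Ledzewicz, U., Sch\"attler, H., 2017, Sufficient conditions for optimality for a mathematical model of drug treatment with pharmacodynamics, \emph{Opuscula Math.}, Vol.~\textbf{37}(3), pp.~403--419.

\bibitem{Katriel} Katriel, G., 2023, Optimizing antimicrobial treatment schedules: some fundamental analytical results, arXiv:2303.09351.

\bibitem{CP} Celani, A., Puliafito, A., 2026, Decision making in cancer treatment: from optimal control to reinforcement learning, arXiv:2612.30557.

\bibitem{GMF} Gunnarsson, E.B., Magn\'usson, B.V., Foo, J., 2024, Optimal dosing of anti-cancer treatment under drug-induced plasticity, arXiv:2412.16391.

\bibitem{G} Gunnarsson, E.B., 2026, Sharp transitions between optimal therapy regimes reveal robust dosing strategies against drug-induced persistence, arXiv:2611.00295.

\bibitem{Colli} Colli, P., Gomez, H., Lorenzo, G., Marinoschi, G., Reali, A., Rocca, E., 2021, Optimal control of cytotoxic and antiangiogenic therapies on prostate cancer growth, \emph{Math. Models Methods Appl. Sci.}, Vol.~\textbf{31}(7), pp.~1419--1468.

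\bibitem{LBH} Lassounon, D., Belmiloudi, A., Haddou, M., 2026, Optimal control problem with mixed control and state constraints for cancer chemotherapy and treatment optimization, arXiv:2606.21765.

\bibitem{KKKC} Kovtanyuk, A., Kuttler, C., Koshel, K., Chebotarev, A., 2024, Inverse extremal problem for an anti-tumor therapy model, arXiv:2407.08345.

\bibitem{Hartl} Hartl, R.F., 1987, A simple proof of the monotonicity of the state trajectories in autonomous control problems, \emph{J. Econom. Theory}, Vol.~\textbf{41}, pp.~211--215.

\bibitem{Bertoin} Bertoin, J., 1993, Splitting at the infimum and excursions in half-lines for random walks and L\'evy processes, \emph{Stochastic Process. Appl.}, Vol.~\textbf{47}, pp.~17--35.

\bibitem{Szego} Szeg\H{o}, G., 1975, \emph{Orthogonal Polynomials}, 4th ed., Amer. Math. Soc.: Providence.

\bibitem{Modica} Modica, L., 1987, The gradient theory of phase transitions and the minimal interface criterion, \emph{Arch. Rational Mech. Anal.}, Vol.~\textbf{98}, pp.~123--142.

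\bibitem{Kac} Kac, M., 1966, Can one hear the shape of a drum?, \emph{Amer. Math. Monthly}, Vol.~\textbf{73}(4), part~2, pp.~1--23.

\end{thebibliography}

\end{document}
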